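\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Saddle Point Proof of the Fain--Goel--Munagala Theorem\\ on Lindahl Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{participatory budgeting}, a fixed budget is divided among public projects according to the preferences of voters. Fain, Goel and Munagala showed that a Lindahl equilibrium, and with it an allocation in the core, is the solution of a convex program when each voter has a non-constant utility $\sum_j u_{ij} f_j(x_j)$ with $u_{ij}\ge 0$, and every $f_j$ is differentiable, strictly increasing, concave and \textit{non-satiating}. We give a shorter proof. We write down one function, concave in the allocation and convex in a vector of logarithmic voter weights, and read off the equilibrium from a saddle point. The argument needs no prior characterization of equilibria, no inverse functions, and no existence theorem for markets. It also never uses non-satiation, so that hypothesis can be deleted. Under the remaining hypotheses, we further show that the program captures every equilibrium allocation, and that its near-optimal solutions yield approximate core allocations.
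\end{abstract}

\section{Introduction}
Many cities let their residents decide how part of the public budget is spent. A funded project serves everyone at once, so the fairness of such a decision cannot be judged by comparing individual bundles. Fain, Goel and Munagala~\cite{FGM} proposed to judge it by the core, and their main theorem computes a core allocation by convex programming. The purpose of this paper is to give a simpler proof of that theorem.

\paragraph{Model of Fairness:}
A budget $B>0$ is to be spent on $k$ projects, indexed by $j$, on behalf of $n$ voters, indexed by $i$. An \textit{allocation} is a vector $\x\in\R^k$ with $\x\ge0$ and $\|\x\|_1\le B$, and voter $i$ derives utility $U_i(\x)$ from it. The core asks that no group would be better off leaving with its share of the money.

\begin{definition}
An allocation $\x$ is in the \textbf{core} if there is no nonempty set $S$ of voters and no $\y\ge0$ with $\|\y\|_1\le |S|B/n$ such that $U_i(\y)>U_i(\x)$ for all $i\in S$.
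\end{definition}

\subsection{Utility Functions}
As in~\cite{FGM}, utilities are {\sc Scalar Separable}: each project has one curve of returns, which each voter scales by her own coefficient. All our results are under the following assumption.

\begin{assumption}
\label{as:main}
$U_i(\x)=\sum_j u_{ij}f_j(x_j)$, where $u_{ij}\ge0$ and every voter has some $u_{ij}>0$. Each $f_j:[0,\infty)\to\R$ is continuous, strictly increasing and concave, and is differentiable on $(0,\infty)$.
\end{assumption}

\paragraph{Non-satiating Functions:}
The theorem of~\cite{FGM} requires in addition that each $f_j$ be {\sc Non-satiating}, meaning that $tf_j'(t)$ is increasing and vanishes at $t=0$. This admits $\log(1+t)$ and $t^\rho$ for $0<\rho\le1$, but excludes $1-e^{-t}$ and $t/(1+t)$. We will not need it. The condition that every voter values some project is implicit in~\cite{FGM}, whose objective is undefined without it.

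\paragraph{Conventions:}
We discard projects that nobody values. They can be given zero funding and zero prices, and no equilibrium funds them, since a voter paying for one would rather spend the money elsewhere. Multiplying all $u_{ij}$ by a common constant changes no preferences, so we also assume
\begin{equation}
\label{eq:scale}
u_{ij}f_j'(2B)\ge1\qquad\text{whenever } u_{ij}>0 .
\end{equation}
Logarithms are natural, $a^+=\max(a,0)$, and $\log^+a=(\log a)^+$.

\subsection{The Lindahl Equilibrium}
Core allocations will come from a market in which each voter holds $B/n$ and faces her own prices~\cite{Foley,FGM}.

\begin{definition}
\label{def:lindahl}
A vector $\x\ge0$ and price vectors $\p_1,\dots,\p_n\ge0$ form a \textbf{Lindahl equilibrium} if
\begin{enumerate}
\item for each voter $i$, $\x$ maximizes $U_i$ over $\{\y\ge0:\p_i\cdot\y\le B/n\}$; and
\item $\x$ maximizes the profit $\sum_i\p_i\cdot\y-\|\y\|_1$ over $\y\ge0$.
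\end{enumerate}
\end{definition}

\subsection{Our Results}
Theorem~2.2 of~\cite{FGM} states that, for {\sc Non-satiating} utilities, a convex program computes a Lindahl equilibrium and hence a core allocation. Our Theorem~\ref{thm:main} proves this under Assumption~\ref{as:main} alone. The proof takes a saddle point of a single function. Optimality in one argument says that every voter spends exactly $B/n$, and optimality in the other says that every voter demands the allocation. Existence of an optimum and membership in the core are part of the same half-page argument. Its one external tool is the minimax theorem, and Section~\ref{sec:compare} proves the case we use in a few lines.

Two supplements, neither needed for Theorem~\ref{thm:main}, recover the other properties that~\cite{FGM} obtains for its program. Theorem~\ref{thm:converse} shows that every equilibrium allocation is optimal. Theorem~\ref{thm:approx} turns a near-optimal solution into an approximate core solution, in the same sense as \cite[Theorem~A.1]{FGM}. Such a solution can be found in polynomial time, given an oracle for the integrals of $\log f_j'$ and a bound on the scale of the utilities.

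\subsection{Related Work}
Foley~\cite{Foley} proved by a fixed point argument that Lindahl equilibria exist. He also showed that they lie in the core, and the last line of our main proof is his summation over a coalition. The only earlier proof we know of the convex programming theorem for all {\sc Non-satiating} utilities is the original one~\cite{FGM}, with which we compare ours in Section~\ref{sec:compare}.

The closest later work concerns linear utilities with funding caps. Kroer and Peters~\cite{KP} compute equilibria there by an entropy program over the voters' contributions, which they derive from the Nash welfare program by dualizing twice and changing variables in between. They also obtain approximate core allocations for separable piecewise-linear concave utilities. Akta\c{s} and Kroer~\cite{AK} give a short analysis of that program, optimizing its Lagrangian one project at a time by Gibbs' inequality. Their prices are a value times a voter factor times a project factor, a form also found in Goel, Jiang and Zhou~\cite{GJZ}. Our prices have this form too, and for $f_j(t)=t$ our function $L$ is, up to sign, the uncapped Lagrangian of~\cite{AK} with the cost shares optimized out. What we add is the term $\int\log f_j'$, which handles nonlinear utilities, and the observation that one can start from $L$ and dispense with contributions and entropy.

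Tao and Zheng~\cite{TZ} and Tao, Xing and Zheng~\cite{TXZ} give convex programs for homogeneous utilities. These do not include {\sc Non-satiating} utilities such as $\sum_ju_{ij}\log(1+x_j)$.

Our general techniques are classical. Finding an equilibrium by tuning welfare weights until all budgets balance is due to Negishi~\cite{Negishi}. Convex potentials in logarithmic variables are standard in matrix scaling~\cite{Idel} and in Fisher markets~\cite{Cole}.

\subsection{Roadmap}
Section~\ref{sec:main} contains the main proof, the converse, and the comparison with~\cite{FGM}. Approximate solutions and running time are treated in Appendix~\ref{sec:approx}.

\section{Scalar Separable Utilities: Computation and Characterization}
\label{sec:main}

\subsection{The Potential Function}
For $\tht\in\R^n$, give voter $i$ the weight $e^{\theta_i}$, and split the cost of each project in proportion to weighted value:
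\begin{equation}
\label{eq:prices}
W_j=\sum_i e^{\theta_i}u_{ij},\qquad\qquad p_{ij}=\frac{e^{\theta_i}u_{ij}}{W_j}=\frac{\partial \log W_j}{\partial\theta_i}.
\end{equation}
For $\x$ in the box $X=[0,2B]^k$, define
\[
L(\x,\tht)=\sum_j\int_0^{x_j}\log\big(W_jf_j'(t)\big)\,dt-\frac Bn\sum_i\theta_i .
\]
This function is finite and continuous, because on $(0,2B]$ the function $\log f_j'$ lies between the constant $\log f_j'(2B)$ and the integrable function $f_j'$. Our program and its dual are
\begin{align}
&\text{maximize over } \x\in X: & F(\x)&=\inf_{\tht}L(\x,\tht), \tag{P}\label{P}\\
&\text{minimize over } \tht\in\R^n: & G(\tht)&=\max_{\x\in X}L(\x,\tht), \tag{D}\label{D}
\end{align}
where $F$ may take the value $-\infty$. Each integrand in $L$ is non-increasing in $t$, so the best $x_j$ collects exactly its positive part. Thus
\[
G(\tht)=\sum_j\int_0^{2B}\log^+\big(W_jf_j'(t)\big)\,dt-\frac Bn\sum_i\theta_i .
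\]

We use the minimax theorem in the following form~\cite{Fan,Sion}. \textit{If $X$ is nonempty, compact and convex, and $L:X\times\R^n\to\R$ is continuous, concave in $\x$ and convex in $\tht$, then $\max_{\x}\inf_{\tht}L$ is attained and equals $\inf_{\tht}\max_{\x}L$.}

\subsection{Computation}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:main}, \eqref{P} and \eqref{D} are convex programs and have optimal solutions. If $\x$ solves \eqref{P} and $\tht$ solves \eqref{D}, then $\x$ and the prices \eqref{eq:prices} form a Lindahl equilibrium, $\|\x\|_1=B$, and $\x$ is in the core.
\end{theorem}

\begin{proof}
\textit{A saddle point.} $L$ is concave in $\x$ because its integrands are non-increasing, and convex in $\tht$ because each $\log W_j$ is a log-sum-exp function. So $F$ is concave and $G$ is convex. The voter with the largest $\theta_i$ values some project $j$, and \eqref{eq:scale} gives $W_jf_j'\ge e^{\theta_i}$ on $(0,2B]$. Hence
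\begin{equation}
\label{eq:coercive}
G(\tht)\ \ge\ 2B\max_i\theta_i^+-\frac Bn\sum_i\theta_i\ \ge\ \frac Bn\sum_i(2\theta_i^+-\theta_i)\ =\ \frac Bn\|\tht\|_1 ,
\end{equation}
so \eqref{D} has a solution. By the minimax theorem \eqref{P} has one too, and any solutions $\x,\tht$ make both inequalities in $F(\x)\le L(\x,\tht)\le G(\tht)$ tight. That is, $\tht$ minimizes $L(\x,\cdot)$ and $\x$ maximizes $L(\cdot,\tht)$.

\medskip
\textit{Optimality of $\tht$.} The partial derivatives in $\tht$ vanish:
\begin{equation}
\label{eq:budget}
\frac{\partial L}{\partial\theta_i}=\p_i\cdot\x-\frac Bn=0\qquad\text{for all } i.
\end{equation}
Since $\sum_ip_{ij}=1$, adding these equations gives $\|\x\|_1=B$.

\medskip
\textit{Optimality of $\x$.} Each $x_j$ maximizes its own integral, and $x_j<2B$. So the non-increasing function $W_jf_j'$ is at least $1$ to the left of $x_j$ and at most $1$ to the right. Therefore $W_j\big(f_j(y_j)-f_j(x_j)\big)\le y_j-x_j$ for every $y_j\ge0$. Multiply by $p_{ij}$, sum over $j$, and use \eqref{eq:budget}:
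\begin{equation}
\label{eq:key}
e^{\theta_i}\big(U_i(\y)-U_i(\x)\big)\ \le\ \p_i\cdot\y-\frac Bn\qquad\text{for all }\y\ge0 .
\end{equation}

By \eqref{eq:budget} voter $i$ can afford $\x$, and by \eqref{eq:key} she can afford nothing better. The profit is identically zero because $\sum_ip_{ij}=1$. So we have a Lindahl equilibrium. Finally, if $\|\y\|_1\le|S|B/n$, the right sides of \eqref{eq:key} sum to at most $0$ over $i\in S$, so the members of $S$ cannot all gain from $\y$.
\end{proof}

\subsection{Characterization}
The program also misses no equilibrium. Only this direction uses the optimality conditions of individual voters, which are the starting point of~\cite{FGM}.

\begin{theorem}
\label{thm:converse}
Under Assumption~\ref{as:main}, the allocation of every Lindahl equilibrium solves \eqref{P}.
\end{theorem}

\begin{proof}
Let $\x$ be an equilibrium allocation with prices $\q_1,\dots,\q_n$. The budget constraint of voter $i$ is slack at $\y=0$, so it has a Lagrange multiplier. The multiplier is positive because $U_i$ has no maximum on $\y\ge0$; call it $e^{-\theta_i}$. Then $\q_i\cdot\x=B/n$, and $\x$ maximizes $e^{\theta_i}U_i(\y)-\q_i\cdot\y$ over $\y\ge0$. Summing over $i$ and adding the profit shows that $\x$ maximizes $\sum_j\big(W_jf_j(y_j)-y_j\big)$. So $W_jf_j'$ is at least $1$ to the left of $x_j$ and at most $1$ to the right, and $\x$ maximizes $L(\cdot,\tht)$ over the nonnegative orthant.

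If $x_j>0$, then $W_jf_j'(x_j)=1$ and $q_{ij}=e^{\theta_i}u_{ij}f_j'(x_j)=p_{ij}$. Hence $\p_i\cdot\x=\q_i\cdot\x$ and \eqref{eq:budget} holds. It follows that $\|\x\|_1=B$, so $\x\in X$, and that $\tht$ minimizes the convex function $L(\x,\cdot)$. Thus $F(\y)\le L(\y,\tht)\le L(\x,\tht)=F(\x)$ for all $\y\in X$.
\end{proof}

\subsection{Connection to the Original Proof}
\label{sec:compare}
The argument of~\cite{FGM} has four parts.
\begin{enumerate}
\item Prices and multipliers are eliminated from the optimality conditions of the voters and the producer. This leaves a complementarity system in $\x$ (Theorem~2.1 there).
\item The map $x_j\mapsto z_j=x_jf_j'(x_j)$ is inverted, and $1/f_j'$ is integrated in the new variable. This gives a concave potential whose optimality conditions are that system (Theorem~2.2 there).
\item Prices are rebuilt from a solution of the system (in the proof of Theorem~A.1 there).
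\item Existence of an equilibrium and membership in the core are quoted from~\cite{Foley}.
\end{enumerate}
In the proof of Theorem~\ref{thm:main}, prices are given by a formula from the start, so they are neither eliminated nor rebuilt. The allocation is never transformed. The complementarity system is replaced by the equations \eqref{eq:budget}, and unfunded projects and infinite slopes at $0$ need no separate treatment. Existence comes from the estimate \eqref{eq:coercive}.

There is one trade-off. Evaluating $F$ takes a smooth convex minimization in $n$ variables, whereas the potential of~\cite{FGM} takes only one-dimensional inversions and integrals. When it applies and $k\ll n$, that potential may be the better one for numerical work.

\paragraph{The Minimax Step.} A separating hyperplane suffices in place of the minimax theorem, by the usual argument for differentiating a maximum~\cite{Danskin}. Let $\tht$ minimize $G$, and let $M\subseteq X$ be the compact convex set of maximizers of $L(\cdot,\tht)$. Fix $\dd\in\R^n$, and for $s>0$ let $\x_s$ maximize $L(\cdot,\tht+s\dd)$ on $X$. By convexity,
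\[
0\le G(\tht+s\dd)-G(\tht)\le L(\x_s,\tht+s\dd)-L(\x_s,\tht)\le s\,\dd\cdot\nabla_{\tht}L(\x_s,\tht+s\dd).
\]
A limit point $\x$ of $\x_s$ as $s\to0$ lies in $M$ and has $\dd\cdot\nabla_{\tht}L(\x,\tht)\ge0$. So no hyperplane strictly separates $0$ from $\{\nabla_{\tht}L(\x,\tht):\x\in M\}$. This set is an affine image of $M$, hence compact and convex, so it contains $0$. The corresponding $\x$ satisfies $F(\x)=G(\tht)$, as required.

\paragraph{Beyond Non-satiation.} To see why the hypothesis disappears, suppose $f_j'$ is strictly decreasing and $W_jf_j'(t)=1$ has a root $x_j\in(0,2B)$. This root grows with $W_j$. The $j$th integral in $G$ has derivative $x_j/W_j=x_jf_j'(x_j)$ with respect to $W_j$, and derivative $x_j$ with respect to $\log W_j$. Non-satiation therefore makes this integral convex in $W_j$. We need only convexity in $\log W_j$, which always holds.

\section{Conclusion}
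For {\sc Scalar Separable} utilities satisfying Assumption~\ref{as:main}, the Lindahl allocations are exactly the first components of the saddle points of one concave-convex function. This gives a short proof of the theorem of Fain, Goel and Munagala and removes its non-satiation hypothesis. The proof does rely on all voters sharing the curve $f_j$, since this is what makes a voter's share of the weighted marginal value of a project independent of its funding. Does a comparable program compute Lindahl equilibria for a natural class of separable utilities in which the curves differ between voters?

\section*{Appendix}
\appendix

\section{Approximate Solutions}
\label{sec:approx}
An algorithm solves a convex program only up to a tolerance, so we check that a small error in the objective causes only a small violation of the core. Let $\OPT$ be the common value of \eqref{P} and \eqref{D}. Fix $R\ge1+\frac nBG(0)$ and define
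\[
F_R(\x)=\min_{\|\tht\|_\infty\le R}L(\x,\tht).
\]
This function is finite and concave on $X$, and $F_R\ge F$. The next theorem therefore applies to near-maximizers of either $F$ or $F_R$.

\begin{theorem}
\label{thm:approx}
Under Assumption~\ref{as:main}, let $0<\epsilon<1$ and $\eta=\epsilon/(5k)$. Suppose $\x\in X$ has $F_R(\x)\ge\OPT-\eta^2B$, and set $\hat x_j=x_j+\eta B$ for all $j$. Then
\begin{enumerate}
\item $\|\hat\x\|_1\le(1+\epsilon)B$; and
\item there is no nonempty $S$ and no $\y\ge0$ with $\|\y\|_1\le\big(\frac{|S|}n-\epsilon\big)B$ such that $U_i(\y)>U_i(\hat\x)$ for all $i\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tht$ solve \eqref{D}, and take $W_j$ and $p_{ij}$ at $\tht$. Since $G(\tht)\le G(0)$, \eqref{eq:coercive} gives $\|\tht\|_\infty\le R-1$. Hence
\begin{equation}
\label{eq:near}
L(\mathbf z,\tht)\le\OPT\le L(\x,\tht+\dd)+\eta^2B\qquad\text{for all }\mathbf z\in X\text{ and }\|\dd\|_\infty\le1 .
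\end{equation}

First we vary $\tht$. For a set $S$ of voters with indicator vector $\mathbf 1_S$, let $\phi(s)=L(\x,\tht+s\mathbf 1_S)$. Along this line each $\log W_j$ has second derivative at most $1/4$, so $\phi''\le\|\x\|_1/4\le kB/2$. By \eqref{eq:near} with $\mathbf z=\x$ and Taylor's theorem,
\[
-\eta^2B\le\phi(\pm\eta)-\phi(0)\le\pm\eta\,\phi'(0)+\eta^2kB/4 .
\]
Therefore
\begin{equation}
\label{eq:nearbudget}
\Big|\sum_{i\in S}\p_i\cdot\x-\frac{|S|}nB\Big|=|\phi'(0)|\le2k\eta B .
\end{equation}
Taking $S$ to be all voters gives $\|\hat\x\|_1\le(1+3k\eta)B$. This proves the first claim and shows that $\hat\x\in X$.

Next we vary one coordinate of $\x$. By \eqref{eq:near} with $\dd=0$,
\begin{equation}
\label{eq:nearint}
\int_{x_j}^{s}\log\big(W_jf_j'(t)\big)\,dt\le\eta^2B\qquad\text{for all } s\in[0,2B].
\end{equation}
We claim that for all $y_j\ge0$,
\begin{equation}
\label{eq:neardemand}
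W_j\big(f_j(y_j)-f_j(\hat x_j)\big)\le(1+2\eta)y_j-x_j+\eta^2B .
\end{equation}
Taking $s=\hat x_j$ in \eqref{eq:nearint} gives $W_jf_j'(\hat x_j)\le e^\eta\le1+2\eta$. So if $y_j\ge x_j$, concavity bounds the left side of \eqref{eq:neardemand} by $(1+2\eta)(y_j-x_j)$. If $y_j<x_j$, we use $a\ge1+\log a$ and \eqref{eq:nearint} with $s=y_j$ to bound it by
\[
-\int_{y_j}^{x_j}W_jf_j'(t)\,dt\le-\int_{y_j}^{x_j}\Big(1+\log\big(W_jf_j'(t)\big)\Big)dt\le y_j-x_j+\eta^2B .
\]
This proves \eqref{eq:neardemand}.

Now let $\|\y\|_1\le(|S|/n-\epsilon)B$. Multiply \eqref{eq:neardemand} by $p_{ij}$, sum over $j$ and over $i\in S$, and apply \eqref{eq:nearbudget}:
\begin{align*}
\sum_{i\in S}e^{\theta_i}\big(U_i(\y)-U_i(\hat\x)\big)
&\le(1+2\eta)\|\y\|_1-\frac{|S|}nB+2k\eta B+k\eta^2B\\
&\le-\epsilon B+5k\eta B=0 .
\end{align*}
So the members of $S$ cannot all gain.
\end{proof}

\paragraph{Running Time.} Suppose that $B$ and the $u_{ij}$ are rational and scaled as in \eqref{eq:scale}, and that an oracle evaluates $\int_0^s\log f_j'$ to any requested precision. (The program of~\cite{FGM} likewise needs access to its integrals.) Suppose also that we are given a number $K$ bounding every average slope $u_{ij}\big(f_j(2B)-f_j(0)\big)/(2B)$. At $\tht=0$ all integrands are nonnegative by \eqref{eq:scale}, so Jensen's inequality gives
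\[
0\le L(\x,0)\le G(0)\le2kB\log(nK).
\]
We may thus take $R=\lceil1+2nk\log(nK)\rceil$. On $X\times[-R,R]^n$ we have $|L(\x,\tht)-L(\x,0)|\le(2k+1)BR$, so $|L|/B$ is bounded there by a polynomial in $n$, $k$ and $\log K$.

The ellipsoid method minimizes a convex function on a rational box to additive error $\delta$, given an evaluation oracle and a bound $C$ on its absolute value, in time polynomial in the encoding length of the box and $\log(C/\delta)$ \cite[Section~4.3]{GLS}. We apply it to $L(\x,\cdot)$ to evaluate $F_R$, and then to $-F_R$. This finds the vector $\hat\x$ of Theorem~\ref{thm:approx} in oracle time polynomial in the input length, $\log K$ and $\log(1/\epsilon)$.

\end{document}
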